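# The Worst-Case Cost of Adding Knots in Federated Low-Rank Spatial Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated spatial models can keep the exact covariance within each of $J$ workers and link the workers through shared knots. Shi et al. (2025) bounded how much worse such a model can be than the independence model in Kullback–Leibler divergence, and observed numerically that more knots improve it. This work determines how far these findings extend. In the worst case over Gaussian processes and designs, adding $k$ knots to $m$ existing ones increases the divergence by $\frac12(k+J\min\{m,Jk\})$, up to a factor $1+O(J^{-1/2})$. Thus the first knot costs less than $1/2$, while a later one can cost about $J^2/2$. For $m=0$, we find the best constant per knot in closed form when $J=2$ or $J\ge100$, and bracket it otherwise. For noise-free Matérn fields, the low-rank model is at least as accurate as the independence model on every design if and only if the dimension is one and the smoothness is at most $1/2$. Finally, for nonsingular local residual covariances, we construct modified low-rank models whose divergence never increases under refinement.

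**Keywords:** federated spatial modeling, Gaussian processes, Kullback–Leibler divergence, low-rank approximation, lower bounds.

## 1 Introduction

Spatial observations are often held by several workers that cannot pool them. A Gaussian process (GP) likelihood couples all of these observations, so federated modeling requires an approximation to the dependence between workers. The independence model discards this dependence. The low-rank model transmits it through the values of the process at a set of shared knots. Both models can retain each worker's own covariance exactly.

Since the low-rank model uses more information, one expects it to be more accurate. Shi et al. (2025, Proposition 4) support this expectation with a bound that holds for every GP and every design. Let $P$ be the true law of $N$ variables, $P_\emptyset$ the independence model, and $P_S$ the low-rank model with knot set $S$. Their bound on the Kullback–Leibler (KL) divergence is

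$$
\mathrm{KL}(P\|P_S)\le \mathrm{KL}(P\|P_\emptyset)+|S|, \tag{1}
$$

and their proof in fact gives $|S|/2$. After division by $N$, the extra term vanishes when $|S|=o(N)$. In their Section 6.1, they also report that the divergence decreases with the number of knots, and note that their theory does not cover this trend.

Two questions follow. How far can the extra term in (1) be reduced? And does a similar guarantee hold when a nonempty knot set is refined? We answer both through one quantity, the largest increase in divergence that $k$ new knots can cause when $m$ are already present.

This article makes four contributions. First, we show that this quantity is $\frac12(k+J\min\{m,Jk\})$ up to a factor $1+O(J^{-1/2})$, uniformly in $m$ and $k$. In particular, one knot can raise the normalized divergence by a constant although $m=o(N)$, and we find the exact limit of this increase. Second, we determine the best constant in (1) for $J=2$ and for $J\ge100$. For $3\le J\le99$, our upper and lower bounds do not meet. Third, we characterize the noise-free Matérn fields for which the extra term can be dropped, and give Matérn designs on which refinement is harmful. Fourth, we show that, when the local residual covariances are nonsingular, a different low-rank construction from the same covariances is monotone.

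Section 2 reviews related work, and Section 3 defines the model. Section 4 presents the results, and Section 5 discusses what remains open. The Appendix contains the proofs.

## 2 Background

### 2.1 Low-Rank Models with Local Covariance

Knot-based approximations include the predictive process (Banerjee et al., 2008) and its variance-corrected version (Finley et al., 2009). Keeping the residual covariance within blocks gives the model studied here. It is known as the partially independent training conditional (Quiñonero-Candela and Rasmussen, 2005) and as the block full-scale approximation (Sang et al., 2011). Katzfuss and Hammerling (2017) use low-rank structure for distributed inference.

Stein (2014) shows that low-rank approximations can be much less accurate than independent blocks. Those approximations do not retain the covariance within blocks. For models that do, (1) is the only general comparison known to us, and we know of no matching lower bound.

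### 2.2 Monotonicity of Gaussian Process Approximations

Some approximations always improve under refinement. This holds for Vecchia's approximation as its conditioning sets grow (Guinness, 2018). It also holds for the variational posterior of Titsias (2009) as knots are added (Bauer et al., 2016), whose rates are studied by Burt et al. (2020).

Failures of monotonicity have been observed numerically. Bauer et al. (2016) show that a new knot can move the fitted objective in either direction when the blocks are single points. Katzfuss and Guinness (2021) point out that an ordering of joint approximations can be lost when latent variables are integrated out. Neither work bounds the size of the loss.

## 3 The Federated Low-Rank Model

Let $z=(z_1^\top,\dots,z_J^\top)^\top\sim P=\mathcal N(0,C)$ collect the values of a centered GP at $N$ sites. Worker $j$ holds $z_j$, and we assume $J\ge2$ and $C\succ0$. As in (1), all models use the true covariance function. We write $\operatorname{bd}(X)$ for the matrix that keeps the $J$ diagonal blocks of $X$ and sets the other blocks to zero.

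For a finite knot set $S$, let $\eta_S$ be the vector of process values at the knots, with nonsingular covariance. Define

$$
L_S=\operatorname{Cov}\{\mathbb E(z\mid\eta_S)\},\qquad R_S=\operatorname{bd}(C-L_S),\qquad C_S=L_S+R_S .
$$

The low-rank model is $P_S=\mathcal N(0,C_S)$. It gives each pair $(z_j,\eta_S)$ its true law and makes the workers independent given $\eta_S$. The choice $S=\emptyset$ gives the independence model. We write $\mathrm{KL}_N=\mathrm{KL}/N$.

For $S\subset S'$, the cost of refinement is

$$
\begin{aligned}
\Delta(S,S')&:=\mathrm{KL}(P\|P_{S'})-\mathrm{KL}(P\|P_S)\\
&=\frac12\left[\operatorname{tr}\{(C_{S'}^{-1}-C_S^{-1})C\}+\log\frac{\det C_{S'}}{\det C_S}\right].
\end{aligned}\tag{2}
$$

Let $D(J,m,k)$ be the supremum of $\Delta(S,S')$ over all GPs, all finite designs with $J$ workers, and all $S\subset S'$ with $|S|=m$ and $|S'|=m+k$. In this notation, (1) states that $D(J,0,k)\le k$.

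**Remark (Conventions).** Every finite Gaussian vector is the restriction of a GP, so examples can be given as Gaussian vectors. The definition of $D$ therefore also covers measurement noise. Expression (2) is continuous wherever $C_S$ and $C_{S'}$ are nonsingular. By replacing $C$ with $C+\epsilon I$, we may assume $R_S,R_{S'}\succ0$ in upper bounds and allow singular $C$ in examples. Finally, $\Delta$ is additive over independent configurations shared among the same workers, and a knot independent of all other variables has no effect.

## 4 Theoretical Analysis

### 4.1 Refining a Knot Set

We begin with the construction behind the lower bound.

**Example 1.** Let $J\ge3$, $1\le u\le J-1$ and $0<\theta<1$. Take independent variables $\eta_1,\dots,\eta_u\sim\mathcal N(0,A)$ and $\zeta,\xi_i,e_{ij}\sim\mathcal N(0,1)$, where $A$ is large. For each $i\le u$, worker $i$ holds $y_i$ and each worker $j\ne i$ holds $z_{ij}$, where

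$$
y_i=\eta_i+\zeta,\qquad z_{ij}=\eta_i+\sqrt\theta\,\xi_i+\sqrt{1-\theta}\,e_{ij}.
$$

Worker $J$ also holds $\zeta$. The old knots are $\eta_1,\dots,\eta_u$, and the new knot is $\zeta$.

Both models treat the residuals $z_{ij}-\eta_i$ as independent, so both understate the variance of their average over $j$ by a factor of about $\theta J$. This does little harm while $\eta_i$ is free to absorb the average. The new knot turns $y_i-\zeta$ into an exact reading of $\eta_i$, which exposes the error in all $u$ groups at once.

**Theorem 1.** *For all $J\ge2$, $m\ge0$ and $k\ge1$,*

$$
1-\frac{3}{\sqrt J}\;\le\;\frac{D(J,m,k)}{\frac12\left(k+J\min\{m,Jk\}\right)}\;\le\;1+\frac1J .
$$

Hence a bound that is free of $J$, such as (1), exists only for $m=0$. The next result shows that the difference survives normalization. Let $\Psi$ be the inverse of the increasing function $\psi(y)=y-(1-e^{-2y})/2$ on $[0,\infty)$.

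**Corollary 2.** *For $S\subset S'$ with $|S|=m$ and $|S'|=m+k$,*

$$
\mathrm{KL}_N(P\|P_{S'})\le\Psi\{\mathrm{KL}_N(P\|P_S)\}+\frac{2m+k}{2N}.
$$

*Conversely, for each $\kappa>0$ there are configurations with $k=1$, $m=J-1$ and $N=J^2-J+1$ such that, as $J\to\infty$,*

$$
\mathrm{KL}_N(P\|P_S)\to\kappa,\qquad \mathrm{KL}_N(P\|P_{S'})\to\Psi(\kappa).
$$

We have $\Psi(\kappa)\sim\sqrt\kappa$ as $\kappa\to0$, and $\Psi(\kappa)-\kappa$ increases to $1/2$ as $\kappa\to\infty$. For instance, one knot added to about $\sqrt N$ others can raise the normalized divergence from $0.01$ to $0.10$.

### 4.2 Comparison with the Independence Model

The best constant that can multiply $|S|$ in (1) is $c_J:=\sup_{k\ge1}D(J,0,k)/k$. Define

$$
\omega_J:=1-\frac1y+\log y-\frac{J}{J-1}\log\frac{y^2}{y+1},\qquad y=\frac{J+\sqrt{J^2+4}}2 . \tag{3}
$$

**Theorem 3.** *If $J=2$ or $J\ge100$, then $c_J=\omega_J/2$, and $\Delta(\emptyset,S)=c_J|S|$ is attained whenever $J-1$ divides $|S|$. For every $J\ge3$, we have $\omega_J/2\le c_J\le\omega_{4J}/2<1/2$.*

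Expanding (3) gives

$$
c_2\approx0.1988,\qquad c_J=\frac12-\frac{\log J}{2(J-1)}+O(J^{-2}).
$$

**Remark (Extremal configuration).** In the extremal example, each worker holds one variable and the $J-1$ knots span the contrasts between workers. A nearly extremal member of this family has independent workers. There the independence model is exact, while the low-rank model has divergence at least $(J-1-\log J)/2$.

### 4.3 Matérn Fields

Consider the noise-free Matérn field on $\mathbb R^d$ with smoothness $\nu>0$. Since designs are arbitrary, we may normalize its variance and range, so that its correlation at distance $t$ is $\rho(t)=2^{1-\nu}t^\nu\mathcal K_\nu(t)/\Gamma(\nu)$.

**Theorem 4.**

*(a) If $d=1$ and $\nu\le1/2$, then $\mathrm{KL}(P\|P_S)\le\mathrm{KL}(P\|P_\emptyset)$ for all sites, partitions and knots.*

*(b) For every other $(d,\nu)$, there is $c>0$ such that, for all large $m$, some design with two workers and $m$ knots has $\mathrm{KL}(P\|P_S)\ge\mathrm{KL}(P\|P_\emptyset)+cm$.*

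*(c) Suppose that $\nu=1/2$, or that $\nu>1/2$ and $d\ge2$. For all large $J$ and all $m,k\ge1$, some design with $N=J\min\{m,k\}$ sites and nested knot sets of sizes $m$ and $m+k$ has*

$$
\Delta(S,S')\ge\left\{\tfrac12-O(J^{-1/2})\right\}N,
$$

*where the implied constant depends only on $\nu$.*

For $k=m$, part (c) asymptotically attains both the bound of Theorem 1 and the largest normalized increase allowed by Corollary 2. It includes the exponential covariance on the line, for which part (a) also holds. Its designs contain nearly coincident sites, so both divergences are large.

**Remark (Measurement noise).** The unnormalized lower bounds in (b) and (c) persist under independent noise of fixed variance if replicates are allowed. Contrasts between replicates have the same law in all models, and their averages approach the latent values. Replication does, however, increase $N$.

### 4.4 A Monotone Alternative

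The low-rank model uses only $\operatorname{bd}(C)$ and $L_S$. These two matrices confine the true covariance to the convex set

$$
\mathcal C_S=\{X:\operatorname{bd}(X)=\operatorname{bd}(C),\ X\succeq L_S\}.
$$

Given $S_1\subset S_2\subset\cdots$, set $Q_0=P_\emptyset$. Let $Q_l=\mathcal N(0,X_l)$ minimize $\mathrm{KL}\{\mathcal N(0,X)\|Q_{l-1}\}$ over $X\in\mathcal C_{S_l}$. This is an information projection (Csiszár, 1975), in the spirit of covariance selection (Dempster, 1972).

**Proposition 5.** *Suppose that $R_{S_l}\succ0$ for all $l$. Then $X_l$ is the sum of a positive definite block-diagonal matrix and a positive semidefinite matrix of rank at most $|S_1|+\dots+|S_l|$. Moreover,*

$$
\mathrm{KL}(P\|Q_l)\le\mathrm{KL}(P\|Q_{l-1})-\mathrm{KL}(Q_l\|Q_{l-1}), \tag{4}
$$

*and $\mathrm{KL}_N(P\|Q_1)\le\Psi\{\mathrm{KL}_N(P\|P_{S_1})\}+|S_1|/(2N)$.*

Inequality (4) is Csiszár's Pythagorean inequality. The point of the proposition is that the projection remains a low-rank model. In particular, $Q_1$ makes the workers conditionally independent given at most $|S_1|$ latent variables, and it satisfies (1) with no extra term. It need not be more accurate than $P_{S_1}$.

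## 5 Conclusion

This article determines, to leading order in the number of workers, how much additional knots can damage a federated low-rank model. The comparison with the independence model holds with a constant just below $1/2$. Between two nested, nonempty knot sets, the cost grows with the number of workers and can be proportional to the sample size. These are worst-case statements, and they are consistent with the improvement that Shi et al. (2025) observe on jittered grids.

Three questions remain. First, we conjecture that $c_J=\omega_J/2$ also for $3\le J\le99$. Second, we prove the cost of order $J^2$ for a single knot for general GPs, but only a cost of order $J$ for Matérn fields. Third, parameter estimation under the model of Proposition 5 has yet to be studied.

## Appendix A

Throughout, $\varphi(x)=x/(1+x)+\log(1+x)$. This function is increasing and concave on $[0,\infty)$.

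### A.1 Proofs of Theorem 1 and Corollary 2

Every $X\succeq0$ satisfies $X\preceq J\operatorname{bd}(X)$. Indeed, if $v=\sum_jv_j$ is split by workers, then $\|X^{1/2}v\|^2\le J\sum_j\|X^{1/2}v_j\|^2$. Taking $X=C-L_S$ gives

$$
C\preceq JC_S, \tag{A1}
$$

so $C_S\succ0$. We also need the following lemma, whose upper trace bound is due to Shi et al. (2025).

**Lemma 6.** *Let $L\succeq0$ have rank at most $m$, and let $X\succeq0$ satisfy $R:=\operatorname{bd}(X)\succ0$. Put $G=R^{-1/2}LR^{-1/2}$, $H=G(I+G)^{-1}$ and $T=R^{-1/2}XR^{-1/2}$. Then*

$$
\operatorname{tr}\{(L+R)^{-1}(L+X)\}-N=\operatorname{tr}H-\operatorname{tr}(HT)\in[-(J-1)m,\ m],
$$

*and $\log\det(L+X)\le\log\det(L+R)+m$.*

*Proof.* The left side of the identity equals $\operatorname{tr}\{(I-H)(T-I)\}$, and $\operatorname{tr}T=N$ because $\operatorname{bd}(T)=I$. The interval follows from $0\preceq T\preceq JI$, $H\succeq0$ and $\operatorname{tr}H\le m$. The last claim follows by applying $\log t\le t-1$ to the eigenvalues of $(L+R)^{-1}(L+X)$. ∎

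With $L=L_S$ and $X=C-L_S$, the lemma and (2) give

$$
2\Delta(\emptyset,S)=\operatorname{tr}\varphi(G)-\log\det\{I+\operatorname{bd}(G)\}-\operatorname{tr}(HT). \tag{A2}
$$

**Upper bound in Theorem 1.** The matrix $E=L_{S'}-L_S$ is positive semidefinite with rank at most $k$. The matrix $X=E+R_{S'}$ satisfies $\operatorname{bd}(X)=R_S$ and $L_S+X=C_{S'}$. Three applications of Lemma 6 give

$$
\operatorname{tr}(C_{S'}^{-1}C)\le N+m+k,\qquad
\operatorname{tr}(C_S^{-1}C)\ge N-(J-1)m,\qquad
\log\frac{\det C_{S'}}{\det C_S}\le m. \tag{A3}
$$

Hence $2\Delta\le k+(J+1)m$.

For a bound that is free of $m$, let $B=\operatorname{bd}(E)$, which has rank at most $Jk$. Since $C_{S'}+B=C_S+E\succeq C_S$,

$$
C_{S'}^{-1}-C_S^{-1}\preceq F:=C_{S'}^{-1}-(C_{S'}+B)^{-1}.
$$

Here $0\preceq F\preceq C_{S'}^{-1}$ and $\operatorname{rank}F\le Jk$. By (A1), $\operatorname{tr}(FC)\le J\operatorname{tr}(FC_{S'})\le J^2k$. Also, $C_{S'}\preceq C_S+E$ and $E\preceq C\preceq JC_S$, so $\det C_{S'}\le(1+J)^k\det C_S$. Therefore $2\Delta\le J^2k+k\log(1+J)$. The smaller of the two bounds is at most $(1+1/J)(k+J\min\{m,Jk\})$.

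**Analysis of Example 1.** Put $n=J-1$ and $\beta=(J-2)\theta$, and let $\bar z_i$ be the average of $z_{ij}$ over $j\ne i$. Let $f$ consist of $\zeta$, the differences $d_i=y_i-\bar z_i$, and $J-2$ orthonormal contrasts of $(z_{ij})_{j\ne i}$ for each $i$. The data are in linear bijection with $(f,y_1,\dots,y_u)$.

Under each of $P$, $P_S$ and $P_{S'}$, the law of $f$ is free of $A$. The conditional law of $(y_i)$ given $f$ has a mean that is free of $A$ and covariance $AI+O(1)$. By the chain rule, the divergences converge to those between the laws of $f$ as $A\to\infty$.

Given the old knots, each worker's residuals are independent standard normal variables. Under $P_S$, all residuals are therefore independent. Under all three laws, $\zeta\sim\mathcal N(0,1)$, and the other coordinates of $f$ are independent given $\zeta$, with the following distributions.

| Law | Each contrast | $d_i$ given $\zeta$ |
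|---|---|---|
| $P$ | $\mathcal N(0,1-\theta)$ | $\mathcal N(\zeta,(1+\beta)/n)$ |
| $P_S$ | $\mathcal N(0,1)$ | $\mathcal N(0,J/n)$ |
| $P_{S'}$ | $\mathcal N(0,1)$ | $\mathcal N(\zeta,1/n)$ |

With $h=-\theta-\log(1-\theta)$, we obtain

$$
\begin{aligned}
2\,\mathrm{KL}(P\|P_S)&\to u\{(J-2)h+\beta/J+\log J-\log(1+\beta)\},\\
2\,\mathrm{KL}(P\|P_{S'})&\to u\{(J-2)h+\beta-\log(1+\beta)\}.
\end{aligned}\tag{A4}
$$

For $\theta$ close to one and $A$ large, it follows that $2\Delta\ge u(J-3-\log J)$.

**Lower bound in Theorem 1.** Since $D\ge0$, we may assume $J\ge10$. We need one more configuration, with no old knot and one new knot $\eta$. Let $\eta,\xi$ be independent standard normal variables and let $a=\sqrt n$. Set

$$
z_J=\sqrt a\,\eta-\xi,\qquad z_j=\sqrt a\,\eta/n+\xi\quad(j<J).
$$

The residual variances equal one, and the coefficient vectors of $\eta$ and $\xi$ are orthogonal, so $HT=0$. By (A2),

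$$
2\Delta=\varphi(a+a/n)-\log(1+a)-n\log(1+a/n^2)\ge1-\frac1a-\frac an=1-\frac2{\sqrt n}.
$$

Now let $U=\min\{m,nk\}$. Distribute $U$ old knots among $\lceil U/n\rceil\le\min\{U,k\}$ independent copies of Example 1. Use each remaining new knot in a copy of the last configuration, and let unused old knots be independent of everything else. Additivity gives

$$
2D\ge U(J-4-\log J)+k(1-2/\sqrt n).
$$

The claim follows because $U\ge(1-1/J)\min\{m,Jk\}$, $5+\log J\le3\sqrt J$ and $2/\sqrt n\le3/\sqrt J$. ∎

**Proof of Corollary 2.** Let $y=(2N)^{-1}\log(\det C_S/\det C)$. The arithmetic–geometric mean inequality gives $\operatorname{tr}(C_S^{-1}C)\ge Ne^{-2y}$. Thus $\mathrm{KL}_N(P\|P_S)\ge\psi(y)$ if $y\ge0$, and in all cases

$$
\frac1{2N}\log\frac{\det C_S}{\det C}\le\Psi\{\mathrm{KL}_N(P\|P_S)\}. \tag{A5}
$$

Combining this with the first and third inequalities in (A3) proves the upper bound.

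For the converse, take Example 1 with $u=J-1$, $\theta=1-e^{-2\Psi(\kappa)}$, and $A$ sufficiently large for each $J$. By (A4), the normalized divergences converge to $h/2=\kappa$ and $(h+\theta)/2=\Psi(\kappa)$. ∎

### A.2 Proof of Theorem 3

**A scalar problem.** For $0\le q<1$, define

$$
\Phi(q)=\sup_{x\ge0}\left[\varphi(x)-\frac{\log\{1+(1-q)x\}}{1-q}\right].
$$

This function is nonincreasing, because $p^{-1}\log(1+px)$ is nonincreasing in $p$, and $\Phi(0)=1$. With $y=1+x$, the derivative of the bracket has the sign of $y-q(y^2-1)$. For $q>0$, the maximizer is therefore $x=y_q-1$, where $y_q>1$ solves $y-1/y=1/q$. At this point, $1+(1-q)x=y_q^2/(y_q+1)$. It follows that $\omega_J=\Phi(1/J)<1$. Evaluating the bracket at $x=J$ gives

$$
\omega_J\ge\varphi(J)-\frac{J\log J}{J-1}\ge1-\frac{\log J}{J-1}. \tag{A6}
$$

In particular, $\Phi$ is continuous at zero.

For a constant $\omega$, set $g(q)=(1-q)\{\Phi(q)-\omega\}$ and $g(1)=0$. Differentiating at the maximizer gives

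$$
g'(q)=\omega-\ell(y_q),\qquad \ell(y):=\log y-\frac1y+\frac1{y^2}. \tag{A7}
$$

For $y>1$, we have $0<y\ell'(y)=1+1/y-2/y^2\le9/8$. Since $y_q$ decreases in $q$, the function $g$ is convex.

**Lower bound.** Let the columns of $V\in\mathbb R^{J\times(J-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Give each worker one coordinate of $z=\sqrt x\,V\eta+\xi\mathbf 1$, where the $J-1$ knots $\eta$ and the scalar $\xi$ are independent standard normal variables. Then $G=xVV^\top$, $T=\mathbf 1\mathbf 1^\top$ and $HT=0$. By (A2),

$$
2\Delta=(J-1)\varphi(x)-J\log\{1+(1-1/J)x\},
$$

whose maximum over $x$ is $(J-1)\omega_J$. Independent copies cover every multiple of $J-1$. At $x=J$ we have $C=JI$, which together with (A6) proves the remark after Theorem 3.

**Upper bound for $J=2$.** Let $k=|S|$. An invertible linear change of each worker's variables leaves $\Delta$ unchanged. We may thus assume that $\operatorname{bd}(C)=I$ and that the cross block of $L_S$ is rectangular diagonal. Its diagonal entries $r_i$ lie in $[0,1)$, and at most $k$ are nonzero. Let $b_i$ be the corresponding entries of $C$. Since $C_S$ is a direct sum of $2\times2$ blocks and an identity matrix,

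$$
2\Delta(\emptyset,S)=\sum_i\left\{\log(1-r_i^2)+\frac{2r_i(r_i-b_i)}{1-r_i^2}\right\}. \tag{A8}
$$

Let $v_\pm$ be the sum and difference of the two workers' $i$th coordinate vectors. From $C\succeq L_S\succeq0$,

$$
2+2b_i=v_+^\top Cv_+\ge v_+^\top L_Sv_+-v_-^\top L_Sv_-=4r_i .
$$

The $i$th term in (A8) is therefore at most $\log(1-r_i^2)+2r_i/(1+r_i)$. With $x=2r_i/(1-r_i)$, this equals $\varphi(x)-2\log(1+x/2)\le\omega_2$. Terms with $r_i=0$ vanish, so $2\Delta\le\omega_2k$.

**Reduction for $J\ge3$.** Rotate within blocks so that $\operatorname{bd}(G)$ is diagonal. The matrix $T$ still has unit diagonal and satisfies $0\preceq T\preceq JI$. Choose $x_0>0$ with $\varphi(x_0)\le\omega$, and let $\Pi$ be the spectral projection of $G$ onto its eigenvalues above $x_0$. For $i=1,\dots,N$, put

$$
q_i=1-\Pi_{ii},\qquad r_i=\sqrt{Jq_i},\qquad\lambda_i=(\Pi T)_{ii},\qquad\tau=\operatorname{tr}(\Pi T)=\sum_i\lambda_i .
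$$

The spectral measure of $G$ at the $i$th coordinate vector gives mass $1-q_i$ to $(x_0,\infty)$. If this mass is positive, let $\bar x_i$ be the mean of the measure conditioned on that set. Then $(1-q_i)\bar x_i\le G_{ii}$, and Jensen's inequality gives

$$
\{\varphi(G)\Pi\}_{ii}\le(1-q_i)\varphi(\bar x_i)\le(1-q_i)\Phi(q_i)+\log(1+G_{ii}).
$$

There are at most $k-\operatorname{tr}\Pi$ other nonzero eigenvalues, and each contributes at most $\omega$ to $\operatorname{tr}\varphi(G)$. Since $H\succeq\frac{x_0}{1+x_0}\Pi$, Equation (A2) yields

$$
2\Delta\le\omega k+\sum_ig(q_i)-\frac{x_0}{1+x_0}\,\tau . \tag{A9}
$$

To compare the last two terms, we use three inequalities, the last of which holds for every index set $W$:

$$
\sum_i\lambda_i^2\le\tau,\qquad\lambda_i\ge1-r_i,\qquad\Big(\sum_{i\in W}\lambda_i\Big)^2\le J\tau\sum_{i\in W}(1-q_i). \tag{A10}
$$

Each follows from the Cauchy–Schwarz inequality. For the first, $\lambda_i^2\le(\Pi T\Pi)_{ii}T_{ii}$. For the second, $1-\lambda_i=\{(I-\Pi)T\}_{ii}\le\{q_i(T^2)_{ii}\}^{1/2}$ and $T^2\preceq JT$. For the third, let $I_W$ be the coordinate projection onto $W$. Then $|\operatorname{tr}(I_W\Pi T)|\le\|T^{1/2}I_W\Pi\|_F\|\Pi T^{1/2}\|_F$, and the squares of these factors are at most $J\sum_{i\in W}\Pi_{ii}$ and $\tau$.

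**Upper bound for $J\ge3$.** Take $\omega=\omega_{4J}$ and $x_0=1/2$. By (A6), $\omega\ge3/4>\varphi(x_0)$. The convex function $g$ satisfies $g(0)\le1/4$ and is nonpositive on $[1/(4J),1]$. Hence

$$
g(q_i)\le\tfrac14(1-4r_i^2)_+\le\tfrac13(1-r_i)_+^2\le\tfrac13\lambda_i^2 ,
$$

where the middle step uses $4(1-r)^2-3(1-4r^2)=(1-4r)^2$. Thus $\sum_ig(q_i)\le\tau/3$, and (A9) gives $2\Delta\le\omega_{4J}k$.

**Upper bound for $J\ge100$.** Take $\omega=\omega_J$ and $x_0=2/3$. By (A6), $\omega\ge0.95>\varphi(x_0)$. Put $\varepsilon=2\{\ell(y_{1/J})-\omega\}/J>0$. The relation $y=J+1/y$ gives $\log y\le\log J+1/(Jy)$, and hence $\ell(y_{1/J})\le\log J$. Therefore

$$
\varepsilon\le\frac{2(\log J-0.95)}J<0.09,\qquad\varepsilon^2J\le\frac{4(\log J-0.95)^2}J<0.55<\omega-\omega_2 . \tag{A11}
$$

Both fractions decrease for $J\ge100$, so it suffices to evaluate them at $J=100$.

We claim that $f(r)=g(r^2/J)$ is concave on $[0,7/4]$. By (A7), with $q=r^2/J$,

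$$
f''(r)=-\frac2J\left\{\ell(y_q)-\omega+2q\,\ell'(y_q)\frac{dy_q}{dq}\right\},\qquad\left|q\frac{dy_q}{dq}\right|=\frac{y_q-1/y_q}{1+1/y_q^2}\le y_q .
$$

On this range, $y_q>1/q>32$, so the expression in braces exceeds $3.4-1-9/4>0$. This proves the claim. Since $f(1)=0$ and $f'(1)=-\varepsilon$, we obtain $f(r)\le\varepsilon(1-r)$ on $[0,7/4]$.

We now distinguish three cases.

*Case 1: $r_i\le7/4$.* By (A10), $g(q_i)\le\varepsilon(1-r_i)\le\varepsilon\lambda_i$.

*Case 2: $r_i>7/4$ and $q_i\le1/2$.* Monotonicity of $\Phi$ gives $\Phi(q_i)-\omega\le f(7/4)\le-3\varepsilon/4$. Thus $g(q_i)\le-3\varepsilon/8\le\varepsilon\lambda_i+\frac23\varepsilon\lambda_i^2$, where the last inequality holds for every real $\lambda_i$.

*Case 3: $q_i>1/2$.* By (A11), $g(q_i)\le(1-q_i)(\omega_2-\omega)\le-\varepsilon^2J(1-q_i)$.

Let $W$ be the set of indices in Case 3, and let $w=\sum_{i\in W}(1-q_i)$. Summing the three cases and using (A10),

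$$
\begin{aligned}
\sum_ig(q_i)&\le\varepsilon\Big(\tau-\sum_{i\in W}\lambda_i\Big)+\tfrac23\varepsilon\tau-\varepsilon^2Jw\\
&\le\tfrac53\varepsilon\tau+\varepsilon\sqrt{Jw\tau}-\varepsilon^2Jw\;\le\;\left(\tfrac53\varepsilon+\tfrac14\right)\tau\;\le\;\tfrac25\tau .
\end{aligned}
$$

Since $x_0/(1+x_0)=2/5$, Equation (A9) gives $2\Delta\le\omega_Jk$. ∎

### A.3 Proof of Theorem 4

We use the following standard properties of $\rho$. It has $\rho'(t)<0$ for $t>0$ and $\rho(t)\asymp t^{\nu-1/2}e^{-t}$ for $t\ge1$. It equals $e^{-t}$ when $\nu=1/2$, and $\rho'(0+)=0$ when $\nu>1/2$. Translated copies of a design become independent as their separation grows, so their values of $\Delta$ add in the limit. Unused knots can likewise be moved far away.

**Part (a).** We first show that all precision matrices have nonpositive off-diagonal entries, using the contraction argument of Beurling and Deny (1959). Let $\alpha=\nu+1/2\le1$. The squared reproducing kernel norm of the field is proportional to $\int(1+\xi^2)^\alpha|\hat f(\xi)|^2d\xi$. For $\alpha=1$, this is a multiple of $\|f\|_2^2+\|f'\|_2^2$. For $\alpha<1$, the identity $x^\alpha\propto\int_0^\infty(1-e^{-tx})t^{-1-\alpha}dt$ makes it a multiple of

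$$
\int_0^\infty\left\{\|f\|_2^2-e^{-t}\langle f,p_t*f\rangle\right\}t^{-1-\alpha}\,dt,
$$

where $p_t\ge0$ is the heat kernel. In both cases, replacing $f$ by $|f|$ does not increase the norm.

If $\Omega$ is the precision matrix at finitely many points, then $v^\top\Omega v$ is the least squared norm of an interpolant of $v$. Hence $|v|^\top\Omega|v|\le v^\top\Omega v$. Taking $v$ to be the difference of two coordinate vectors gives $\Omega_{ij}\le0$ for $i\ne j$.

Next, we expand determinants over closed walks, as in Le Jan (2011). By continuity, assume that the knots and sites are distinct. Rescale their variables so that their joint precision is $\Omega=I-M$, where $M$ has nonnegative entries. Since $\Omega\succ0$, the Perron–Frobenius theorem shows that $M$ has spectral radius below one.

Let $\mu$ give each closed walk $(i_1,\dots,i_l)$ the weight $M_{i_1i_2}\cdots M_{i_li_1}/l\ge0$. For any index set $A$, the series for $\log\det(I-M)$ gives

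$$
\log\det\operatorname{Cov}(A)=\log\det\Omega_{A^cA^c}-\log\det\Omega=\mu(\text{walks that visit }A).
$$

Subtracting the formula for $S$ from that for $A\cup S$ shows that $\log\det\operatorname{Cov}(A\mid\eta_S)$ is the weight of the walks that visit $A$ and avoid $S$.

Let $\chi$ be the number of workers whose sites a walk visits. Marginalizing out $\eta_S$ cannot increase KL divergence, so

$$
\begin{aligned}
2\,\mathrm{KL}(P\|P_S)&\le\log\frac{\det R_S}{\det(C-L_S)}=\int_{\text{walks avoiding }S}(\chi-1)_+\,d\mu\\
&\le\int(\chi-1)_+\,d\mu=\log\frac{\det\operatorname{bd}(C)}{\det C}=2\,\mathrm{KL}(P\|P_\emptyset).
\end{aligned}
$$

**Part (b).** Here $\nu+d/2>1$. Give the two workers the sites $(\pm t,0,\dots,0)$. Place knots at the points $(0,v)$ with $v\in\mathbb Z^{d-1}$ and $\|v\|_\infty\le\sqrt t$. There are $m_0\asymp t^{(d-1)/2}$ knots, each within distance $t+d/2$ of both sites.

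Let $K$ be the covariance of the knots. Its row sums are bounded uniformly in $t$. By symmetry, both sites have the same vector $a$ of covariances with the knots. Their correlation under $P_S$ is therefore

$$
r=a^\top K^{-1}a\ge\frac{(\mathbf 1^\top a)^2}{\mathbf 1^\top K\mathbf 1}\gtrsim t^{(d-1)/2+2\nu-1}e^{-2t}.
$$

Their true correlation is $b=\rho(2t)\asymp t^{\nu-1/2}e^{-2t}$. Thus $r/b\gtrsim t^{\nu+d/2-1}$, and we can fix $t$ with $r>2b$. By (A8) and $\log(1-r^2)\ge-r^2/(1-r^2)$,

$$
2\Delta(\emptyset,S)\ge\frac{r(r-2b)}{1-r^2}>0 .
$$

Taking $\lfloor m/m_0\rfloor$ distant copies proves the claim.

**Part (c).** It suffices to treat $m=k=1$ and take $\min\{m,k\}$ distant copies. Put $b=\rho(1)$ and $u=J^{-1/2}$. Choose $\epsilon$ so that $a=\rho(\epsilon)$ satisfies $a^2=1-u$. For large $J$, the distance $\epsilon$ is small, and

$$
\rho(1+\epsilon)\le ab\le\rho(1).
$$

The first inequality is an equality for $\nu=1/2$. For $\nu>1/2$, it follows from $\rho'(0+)=0>\rho'(1)$. Hence $\rho(t)=ab$ for some $t\in[1,1+\epsilon]$.

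Place the old knot $s_0$, the new knot $s_1$ and a point $s_2$ so that

$$
\|s_0-s_1\|=\epsilon,\qquad\|s_1-s_2\|=1,\qquad\|s_0-s_2\|=t .
$$

This is possible in the plane, and on the line when $\nu=1/2$. The values at $s_0$ and $s_2$ are then conditionally independent given the value $\zeta$ at $s_1$.

Give worker $J$ the site $s_1$, and give the other $n=J-1$ workers sites that tend to $s_2$. By continuity, we may evaluate (2) in the limit. Let $\bar z$ be the average of these $n$ values, and put $v=1-b^2$. Under $P$, their contrasts vanish and $\bar z\mid\zeta\sim\mathcal N(b\zeta,v)$.

In both models, $\zeta\sim\mathcal N(0,1)$, and the $n-1$ orthonormal contrasts are independent of each other and of $(\zeta,\bar z)$. Under $P_{S'}$, the contrasts have variance $v$, and $\bar z\mid\zeta\sim\mathcal N(b\zeta,v/n)$. Under $P_S$, they have variance $v+b^2u$, and

$$
\bar z\mid\zeta\sim\mathcal N(a^2b\zeta,\,w/n),\qquad w=v+b^2u+na^2b^2u\asymp\sqrt J .
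$$

Comparing expected log-densities gives

$$
2\Delta=n-\frac{n(v+b^2u^2)}{w}-(n-1)\log\left(1+\frac{b^2u}{v}\right)-\log\frac wv=J-O(\sqrt J).\qquad∎
$$

### A.4 Proof of Proposition 5

The matrix $X_l$ minimizes the strictly convex function $\operatorname{tr}(X_{l-1}^{-1}X)-\log\det X$ over a compact convex set. The point $C_{S_l}$ is strictly feasible because $R_{S_l}\succ0$. Hence $X_l\succ0$ exists, is unique, and satisfies the Karush–Kuhn–Tucker conditions

$$
X_l^{-1}=X_{l-1}^{-1}+\Lambda_l-Z_l,\qquad Z_l\succeq0,\qquad Z_l(X_l-L_{S_l})=0,
$$

with $\Lambda_l$ symmetric and block diagonal. The last condition gives $Z_l=Z_lL_{S_l}X_l^{-1}$, so $\operatorname{rank}Z_l\le|S_l|$.

By induction, $X_l^{-1}=\Lambda-Z$, where $\Lambda$ is block diagonal and $Z=Z_1+\dots+Z_l$. Then $\Lambda\succeq X_l^{-1}\succ0$, and $X_l-\Lambda^{-1}=X_lZ\Lambda^{-1}$ is positive semidefinite with the stated rank bound.

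Since $\operatorname{bd}(C-X_l)=0$, the Gaussian formula for KL divergence gives

$$
\begin{aligned}
&2\{\mathrm{KL}(P\|Q_{l-1})-\mathrm{KL}(P\|Q_l)-\mathrm{KL}(Q_l\|Q_{l-1})\}\\
&\qquad=\operatorname{tr}\{(Z_l-\Lambda_l)(C-X_l)\}=\operatorname{tr}\{Z_l(C-L_{S_l})\}\ge0,
\end{aligned}
$$

which is (4). For $l=1$, the right side of (4) equals $\frac12\log(\det X_1/\det C)$. Lemma 6 with $X=X_1-L_{S_1}$ gives $\log\det X_1\le\log\det C_{S_1}+|S_1|$, and (A5) completes the proof. ∎
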